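# Lange and Wiehagen's Pattern Language Learning Algorithm: A Short Proof of the Average-Case Bound on its Total Learning Time

Claude

*Autonomous unpublished manuscript*

This paper concerns the time that Lange and Wiehagen's (1991) algorithm needs to learn a pattern language from random positive examples. A *pattern* $\pi$ is a string of variables and of letters from a finite alphabet $\mathcal A$, $|\mathcal A|\ge 2$. Its language consists of the strings that result when the variables are replaced by non-empty strings over $\mathcal A$.

Zeugmann (1998) proved that, for patterns with $k$ variables and the uniform distribution, the expected *total learning time* is $O(2^kk^2|\pi|^2\log_{|\mathcal A|}(k|\mathcal A|))$. We give a short, self-contained proof, which yields the smaller bound $O(2^kk|\pi|^2)$. It rests on two facts. Examples of minimal length change the hypothesis at most $k+1$ times. While the hypothesis is wrong, each example causes such a change with probability at least $2^{-k-1}$.

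## 1. Introduction

Angluin [1] introduced the pattern languages and showed that they can be identified from positive data in the sense of Gold [4]. Lange and Wiehagen [6] found a learner for them that remembers only its current hypothesis and has polynomial update time. We call it the *LWA*.

Zeugmann [11] studied the time that the *LWA* spends until it converges. His main result (Theorem 11 of [11]) is the expected bound $O(2^kk^2|\pi|^2\log_{|\mathcal A|}(k|\mathcal A|))$ under the uniform distribution. His proof shows that the order of the examples is irrelevant, reduces to the pattern $x_0\cdots x_{k-1}$, and characterizes the samples on which the *LWA* succeeds. It then estimates the number of these samples and treats the waiting times by generating functions.

The closest later work is by Rossmanith and Zeugmann [9] (cf. also the survey [12]), whose proof is the simplest earlier one known to us. For a large class of distributions they obtain tail bounds and the expected time $O(\hat\alpha^kE[\Lambda]\log_{1/\beta}k)$. Here $E[\Lambda]$ is the expected length of an example, and $\hat\alpha,\beta$ depend on the distribution. In outline, as we recall it, their argument also starts from the characterization of successful samples. It takes a union bound over the ways in which $m$ shortest examples can fail, averages over $m$, and sums the resulting tail estimate.

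The proof below needs no characterization of successful samples, no union bound and no tail estimate. It asks only whether the *next* example improves the hypothesis. This shows that at most $(k+1)2^{k+1}$ examples are needed on average. That crude bound suffices because the factor $k^2$ in Zeugmann's theorem comes from estimating the second moment of the example length, and this moment is in fact at most $6|\pi|^2$.

The individual tools are not new. The update step of the *LWA* is a least general generalization in the sense of Plotkin [7] and Reynolds [8], and Lemma 1 expresses this in terms of partitions. Bounding the number of variables in a hypothesis by that of the target goes back to [6]. Equation (3) is Wald's identity [10], a form of which also appears in [9]. Dividing the total possible progress by the expected progress per step is the standard additive drift argument (cf. He and Yao [5]). Our contribution is to combine these into a proof that bypasses the analysis of samples. None of the cited results is assumed.

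The proof of the main theorem consists of Lemmas 1 and 2, Inequality (4), and Theorems 4 and 5. Subsections 3.1 and 4.3 are supplements that it does not use. They recover the best-case and worst-case results of [11] and, for the uniform distribution, the logarithmic factor of [9].

## 2. Preliminaries

Let $\mathcal A=\{b_1,\dots,b_a\}$ be an alphabet of $a\ge2$ *letters*, and let $x_0,x_1,\dots$ be *variables*. A *pattern* $\sigma$ is a non-empty string of letters and variables. We write $|\sigma|$ for its length, $\sigma(i)$ for its $i$-th symbol, and $\#\mathrm{var}(\sigma)$ for the number of distinct variables in it. A pattern is *canonical* if its variables, in order of first occurrence, are $x_0,x_1,\dots$.

Throughout, the target $\pi$ is a canonical pattern with $k\ge1$ variables, and
$$\Sigma=\mathcal A\cup\{x_0,\dots,x_{k-1}\}.$$
A *substitution* $u$ assigns a non-empty string $u(x_j)$ of letters to each variable of $\pi$. We put $u(b)=b$ for letters $b$. The language $L(\pi)$ consists of the strings obtained by applying a substitution to $\pi$, symbol by symbol.

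A substitution is *shortest* if it assigns a single letter to every variable. In that case the resulting string has length $|\pi|$ and is also called *shortest*. All other substitutions give longer strings. A shortest substitution $u$ *separates* two symbols $s,s'\in\Sigma$ if $u(s)\ne u(s')$.

A *text* is a sequence $w_0,w_1,\dots$ with range $L(\pi)$. A distribution on substitutions is *admissible* if each of them has positive probability. A *random text* is obtained by applying to $\pi$ independent substitutions drawn from such a distribution; almost surely it is a text. Under the *uniform distribution* the strings $u(x_j)$ are independent, and each equals a given non-empty string $v$ with probability $(2a)^{-|v|}$. Thus $u(x_j)$ has length $\ell$ with probability $2^{-\ell}$.

In *stage* $n$ the learner reads $w_n$ and outputs a hypothesis $h_n$. The *stage of convergence* $C$ is the least $m$ with $h_n=h_m$ for all $n\ge m$, or $\infty$ if there is none. The *total learning time* $TT$ is the time spent in the stages $n\le C$ (cf. Daley and Smith [2]). As in [11], time is measured on a random access machine that handles a symbol in unit time. All constants hidden in $O(\cdot)$ are independent of $\pi$, $k$ and $a$.

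## 3. Lange and Wiehagen's Algorithm

Let $h$ be a pattern and $w$ a string of letters of the same length. Their *union* $h\cup w$ is computed by reading the pairs $(h(i),w(i))$ from left to right and writing one symbol for each:

- if the two entries agree, write that letter;
- if they differ and the same pair was read earlier, repeat the variable written then;
- otherwise, write the first of $x_0,x_1,\dots$ that has not yet been written.

The *LWA* starts with the empty string $h_{-1}$, sets $h_0=w_0$, and for $n\ge1$ sets
$$h_n=\begin{cases}w_n,&\text{if }|w_n|<|h_{n-1}|,\\ h_{n-1}\cup w_n,&\text{if }|w_n|=|h_{n-1}|,\\ h_{n-1},&\text{if }|w_n|>|h_{n-1}|.\end{cases}$$
Every $h_n$ with $n\ge0$ is canonical. A union can be computed by comparing each pair with all earlier ones. Hence there is an absolute constant $c$ such that
$$\text{stage } n \text{ takes time at most } c\,|w_n|^2.\tag{1}$$

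To treat letters and variables alike, we append the alphabet to each pattern: $\bar\sigma=\sigma b_1\cdots b_a$. Let $P(\sigma)$ be the partition of the positions of $\bar\sigma$ in which two positions share a block iff they carry the same symbol. For partitions $P,Q$ of the same set, $P\wedge Q$ is the partition in which two positions share a block iff they do so in both $P$ and $Q$.

LEMMA 1

(a) *$P(\sigma)$ has $a+\#\mathrm{var}(\sigma)$ blocks, and a canonical pattern $\sigma$ is determined by $P(\sigma)$.*

(b) *$P(h\cup w)=P(h)\wedge P(w)$.*

*Proof*

(a) There is one block for each symbol occurring in $\bar\sigma$. The blocks of the last $a$ positions carry $b_1,\dots,b_a$. If $\sigma$ is canonical, the other blocks carry $x_0,x_1,\dots$ in the order of their leftmost positions.

(b) The appended positions contribute only pairs $(b,b)$, so $\overline{h\cup w}=\bar h\cup\bar w$. By definition, a union writes the same symbol at two positions iff it reads the same pair at both. □

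Call stage $n$ *productive* if $w_n$ is shortest and $h_n\ne h_{n-1}$. The next lemma contains all that we need to know about the sequence of hypotheses.

LEMMA 2

*On every sequence of strings from $L(\pi)$ the following hold.*

(a) *If $h_{n-1}=\pi$, then $h_n=\pi$.*

(b) *At most $k+1$ stages are productive.*

(c) *If $h_{n-1}\ne\pi$, then there are distinct $s,s'\in\Sigma$, depending only on $h_{n-1}$ and $\pi$, such that stage $n$ is productive whenever $w_n$ comes from a shortest substitution separating $s$ and $s'$.*

*Proof*

Until the first shortest string arrives, the hypothesis is empty or longer than $\pi$. That string then becomes the hypothesis, and longer strings are ignored from then on. So if $v_1,\dots,v_m$, $m\ge1$, are the shortest strings among $w_0,\dots,w_n$, Lemma 1(b) gives
$$P(h_n)=P(v_1)\wedge\dots\wedge P(v_m).\tag{2}$$
A shortest substitution turns equal symbols into equal letters. Hence $P(\pi)$ refines every $P(v_j)$, and therefore refines $P(h_n)$.

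Thus, from the first shortest string on, the partition $P(h_n)$ starts with $a$ blocks and can change only by splitting blocks. It is always refined by $P(\pi)$, which has $a+k$ blocks. So it changes at most $k$ times, and it cannot change once it equals $P(\pi)$. Since the partition determines the hypothesis, (a) and (b) follow.

For (c), if $|h_{n-1}|\ne|\pi|$, then every shortest string makes stage $n$ productive, and any pair of distinct symbols will do. Otherwise $P(\pi)$ is strictly finer than $P(h_{n-1})$. So some block of $P(h_{n-1})$ contains two positions at which $\bar\pi$ has distinct symbols $s,s'$. By Lemma 1(b), a shortest substitution separating $s$ and $s'$ splits this block. □

### 3.1. BEST-CASE AND WORST-CASE ANALYSIS OF THE *LWA*

Equation (2) also gives the extreme cases, which are Theorems 5–7 of [11]. The criterion in the following proof is Zeugmann's.

THEOREM 3

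(a) *The least number of shortest strings after which the LWA can output $\pi$ is $\lceil\log_a(a+k)\rceil$. In the best case it uses total time $O(|\pi|^2\log_a(a+k))$ and space $O(|\pi|)$.*

(b) *In the worst case, its total learning time and its space are unbounded.*

*Proof*

Suppose that the shortest strings read so far come from the substitutions $u_1,\dots,u_m$. Every symbol of $\Sigma$ occurs in $\bar\pi$. So by (2), the hypothesis is $\pi$ iff the $a+k$ vectors $(u_1(s),\dots,u_m(s))\in\mathcal A^m$, $s\in\Sigma$, are distinct. This requires $a^m\ge a+k$.

Conversely, let $a^m\ge a+k$. The letters have the $a$ constant vectors, and we may give the variables any $k$ distinct other vectors. On a text that begins with the resulting $m$ strings, the *LWA* converges within time $cm|\pi|^2$ and space $O(|\pi|)$. This proves (a).

For (b), begin a text with two copies of an arbitrarily long string $w\in L(\pi)$, $|w|>|\pi|$. The *LWA* stores $w$ and computes $w\cup w$ before it converges. □

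## 4. Average-Case Analysis of the *LWA*

Consider a random text for any admissible distribution. Call stage $n$ *active* if $h_{n-1}\ne\pi$, and let $R$ be the number of active stages. Then $E(R)=\sum_{n\ge0}\Pr(h_{n-1}\ne\pi)$. By Lemma 2(a), every stage $n\le C$ is active, and $R=C+1$ whenever $R$ is finite.

The string $w_n$ is independent of $h_{n-1}$. Hence, for every function $f\ge0$,
$$E\Big(\sum_{n\text{ active}}f(w_n)\Big)=\sum_{n\ge0}E(f(w_n))\Pr(h_{n-1}\ne\pi)=E(f(w_0))\,E(R).\tag{3}$$
All terms are non-negative, so exchanging sum and expectation is allowed. With (1) we obtain
$$E(TT)\le c\,E(|w_0|^2)\,E(R).\tag{4}$$

### 4.1. ESTIMATING $E(C)$

For a random substitution $u$, put
$$\delta=\min_{s,s'\in\Sigma,\ s\ne s'}\Pr(u\text{ is shortest and separates }s\text{ and }s').$$
Since $a\ge2$, any two distinct symbols can be separated, so admissibility gives $\delta>0$.

THEOREM 4

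*For every admissible distribution, the LWA converges to $\pi$ almost surely, and*
$$E(C)+1=E(R)\le(k+1)/\delta.$$

*Proof*

By Lemma 2(c) and independence, given any value of $h_{n-1}$ other than $\pi$, stage $n$ is productive with probability at least $\delta$. So Lemma 2(b) yields
$$k+1\ \ge\ \sum_{n\ge0}\Pr(\text{stage }n\text{ is productive})\ \ge\ \delta\sum_{n\ge0}\Pr(h_{n-1}\ne\pi)\ =\ \delta\,E(R).$$
In particular, $R$ is almost surely finite. □

### 4.2. RESULTS CONCERNING THE UNIFORM DISTRIBUTION

The main theorem follows by estimating $\delta$ and $E(|w_0|^2)$.

THEOREM 5

*Let $|\mathcal A|\ge2$, and let $\pi$ be any pattern with $k\ge1$ variables. Under the uniform distribution,*
$$E(TT)\le 12c\,(k+1)\,2^k|\pi|^2.$$
*In particular, $E(TT)=O\big(2^kk^2|\pi|^2\log_{|\mathcal A|}(k|\mathcal A|)\big)$.*

*Proof*

A random substitution is shortest with probability $2^{-k}$. Given this, the variables receive independent uniform letters. Two distinct letters are always separated, and a variable is separated from any other given symbol with probability $1-1/a\ge1/2$. Hence $\delta\ge2^{-k-1}$, and Theorem 4 gives $E(R)\le(k+1)2^{k+1}$.

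Let $u$ be the substitution that generates $w_0$, and put $\lambda_i=|u(\pi(i))|$. If $\pi(i)$ is a letter, then $\lambda_i=1$. Otherwise $E(\lambda_i^2)=\sum_{\ell\ge1}\ell^22^{-\ell}=6$. Since $|w_0|=\sum_i\lambda_i$, the Cauchy–Schwarz inequality gives
$$E(|w_0|^2)\le|\pi|\sum_{i=1}^{|\pi|}E(\lambda_i^2)\le6|\pi|^2.$$
Inserting both estimates into (4) proves the first assertion. The second follows from $k+1\le2k^2$ and $\log_a(ka)\ge1$. □

### 4.3. THE EXACT ORDER OF $E(C)$

The proof of the main theorem is complete. We add that the same one-step argument, with a finer measure of progress, determines $E(C)$ up to a constant factor. The order of the upper bound is known from [11, 9], where unseparated pairs are also the quantity of interest. Passing to a logarithm is the usual device of multiplicative drift analysis (cf. Doerr, Johannsen and Winzen [3]).

THEOREM 6

*Under the uniform distribution,*
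$$\tfrac12\cdot2^k\log_a(ka)\ \le\ E(C)+1\ \le\ 6\cdot2^k\log_a(ka).$$

*Proof*

Apply (3) to the indicator function of the shortest strings. The expected number of shortest strings read in active stages is then $2^{-k}E(R)$. By Theorem 3(a) it is at least $\log_a(a+k)\ge\frac12\log_a(ka)$. This proves the lower bound.

For the upper bound, let $F_n$ be the number of two-element subsets of $\Sigma$ that no shortest substitution drawn in stages $0,\dots,n$ separates. If no shortest substitution has been drawn yet, in particular for $n=-1$, put $F_n=ak^2$ instead. By (2), $F_n=0$ iff $h_n=\pi$.

The first shortest substitution leaves at most $\binom k2+k\le k^2$ pairs unseparated, because each variable agrees with exactly one letter. Each later one leaves a remaining pair unseparated with probability $1/a$. So, given the earlier stages and given that $w_n$ is shortest, $F_n$ has expectation at most $F_{n-1}/a$. If $w_n$ is not shortest, then $F_n=F_{n-1}$.

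Put $\Phi_n=\log_a(1+aF_n)$. This sequence is non-negative and non-increasing. Under the same conditioning, if $F_{n-1}\ge1$, Jensen's inequality shows that $\Phi_{n-1}-\Phi_n$ has expectation at least
$$\log_a\frac{1+aF_{n-1}}{1+F_{n-1}}\ \ge\ \log_a\frac{1+a}2\ \ge\ \frac12.$$
Therefore $E(\Phi_{n-1}-\Phi_n)\ge2^{-k-1}\Pr(h_{n-1}\ne\pi)$. Summing over $n$ gives
$$E(R)\le2^{k+1}\Phi_{-1}=2^{k+1}\log_a\big(1+(ka)^2\big)\le6\cdot2^k\log_a(ka),$$
since $1+y^2\le y^3$ for $y\ge2$. □

By (4), Theorem 6 gives $E(TT)=O(2^k|\pi|^2\log_a(ka))$. For any implementation in which stage $n$ takes time $O(|w_n|)$, Equation (3) and $E(|w_0|)\le2|\pi|$ give $E(TT)=O(2^k|\pi|\log_a(ka))$. This corresponds to the bound of [9] for the uniform distribution, which uses a linear-time union.

## 5. Conclusions and Open Problems

Once it has seen a shortest string, the *LWA* refines a partition that has room for only $k$ more blocks. Zeugmann's average-case theorem follows from this fact and from a lower bound on the probability of a single split. The argument uses neither uniformity nor independence between the variables until Subsection 4.2. Inequality (4) and Theorem 4 give
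$$E(TT)\le c\,(k+1)\,E(|w_0|^2)/\delta$$
for every admissible distribution.

By Theorem 6, the *LWA* cannot avoid the factor $2^k$, which is the expected wait for a shortest string. Our argument leaves open how far this factor can be reduced by an iterative learner with polynomial update time that also exploits longer strings.
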